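\documentclass[11pt,letterpaper,reqno]{amsart}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb F}
\newcommand{\Rt}{R_{\mathrm{tree}}}
\newcommand{\Rr}{R_{\mathrm{root}}}
\newcommand{\HYP}{\mathrm{HYP}}
\newcommand{\BAT}{\mathrm{BAT}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\cT}{\mathcal T}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}

\title{Tree Rank and Multiplicative Complexity in Constant Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
By a theorem of Strassen, the rank of a $3$-tensor bounds its multiplicative complexity from below and from above, up to constant factors. Brand, Kaski, and Wang (2026) extended the lower bound to $d$-tensors by means of the two-slice rank. We extend both bounds. We define the \emph{tree rank} of a $d$-tensor in terms of ordinary ranks of $3$-tensors, and prove for every field and every $d\geq3$ that the multiplicative complexity lies between $1/6$ and $3^{d-1}/2$ times the tree rank.

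It follows that every family of tripartitions that meets all cubic trees defines a partition rank that bounds multiplicative complexity from below, up to a factor depending on $d$. Combining one of these ranks with OpenAI's recent Euclidean pricing theorem, which we use as a black box, we obtain superlinear lower bounds in degree four over every field. An explicit $4$-tensor with modes of size $m$ needs $\Omega(m^{1.051})$ multiplications, and the $3$-uniform $4$-hyperclique polynomial, which has $4n^3$ variables, needs $\Omega(n^{3.077})$.
\end{abstract}

\maketitle

\section{Introduction}

The study of fast matrix multiplication rests on a theorem of Strassen~\cite{Strassen}: the number of multiplications needed to evaluate a bilinear map is, up to a constant factor, the rank of its tensor. The theorem is useful in two directions. A rank decomposition gives an algorithm, and a lower bound on the rank applies to all algorithms.

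Let $\F$ be a field and write $[d]=\{1,\ldots,d\}$. We view a $d$-tensor as a polynomial
\[
f=\sum_{i\in[m]^d}f(i)\,X^{(1)}_{i_1}\cdots X^{(d)}_{i_d}
\]
in $d$ sets of variables, called its \emph{modes}. Its \emph{multiplicative complexity} $L(f)$ is the least number of multiplications that compute $f$ when linear combinations are free. In this language, Strassen's theorem says that $L(f)=\Theta(R(f))$ for $d=3$, where $R$ is tensor rank. For $d=4$ this is false, since a product of two inner products of length $m$ has rank $m^2$ and complexity $O(m)$.

Brand, Kaski, and Wang recovered one direction using Naslund's partition ranks~\cite{Naslund}. A \emph{tripartition} is a partition of $[d]$ into three nonempty sets. For a nonempty family $\cP$ of tripartitions, $R_\cP(f)$ is the least number of products $g_Ag_Bg_C$ that sum to $f$, where $\{A,B,C\}\in\cP$ may vary with the product and each $g_S$ is a tensor on the modes in $S$. The \emph{two-slice rank} $R_{d-2,1,1}$ is obtained by allowing all tripartitions with two singleton parts.

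\begin{theorem}[Brand, Kaski, and Wang~\cite{BKW}]\label{thm:bkw}
Every $d$-tensor $f$ with $d\geq3$ satisfies
\[
R_{d-2,1,1}(f)\leq(d+1)^2d(d-1)\cdot L(f)\,.
\]
\end{theorem}

This bound can be far from tight once $d\geq4$. By counting parameters, there is a $3$-tensor $g$ of rank at least $m^2/3$. The tensor $g\cdot X^{(4)}_1\cdots X^{(d)}_1$ then has complexity $\Omega(m^2)$ but two-slice rank at most $m$. Moreover, the two-slice rank never exceeds $m^2$, while counting gives $d$-tensors of complexity $\Omega(m^{d/2})$. Which notion of rank is the right one for circuits was asked again by Alman, Li, Pant, Pratt, and Williams~\cite[Section~1.2]{ALPPW}.

The motivating example in~\cite{BKW} is the case $d=4$ of the hyperclique polynomial~\cite{LVW}
\[
\HYP^{(d)}_n=\sum_{i\in[n]^d}\ \prod_{j\in[d]}X^{(j)}_{i_1,\ldots,i_{j-1},i_{j+1},\ldots,i_d}\,.
\]
It has $dn^{d-1}$ variables, which gives the trivial lower bound $\Omega(n^{d-1})$. Its complexity was conjectured to be $n^{d-o(1)}$, but is now known to be $O(n^{d-\varepsilon_d})$ for some $\varepsilon_d>0$, at least in characteristic other than two~\cite{ALPPW}; see also~\cite{CIMY,Fischer}.

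\subsection*{Our Results}
We give a rank that satisfies both directions of Strassen's theorem in every constant degree. A partition rank splits a tensor into one summand per partition. We split it into one summand per \emph{tree}, and ask each summand to have low rank at every vertex of its tree.

A \emph{cubic tree} is an unrooted tree with leaf set $[d]$ whose inner vertices are unlabeled and have degree three. Deleting an inner vertex splits the leaves into a tripartition, which we say the tree \emph{displays}. A \emph{branch} on $A\subseteq[d]$ is a rooted tree with leaf set $A$ in which every inner vertex has two unordered children; for $|A|=1$ it is a single leaf. The cubic trees that display $\pi=\{A,B,C\}$ are obtained, each exactly once, by joining the roots of branches $\alpha,\beta,\gamma$ on $A,B,C$ to a new vertex. We denote the result by $\langle\alpha,\beta,\gamma\rangle$.

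A \emph{tree expansion} of $f$ is a decomposition $f=\sum_Tf_T$ into $d$-tensors indexed by the cubic trees. For each tripartition $\pi=\{A,B,C\}$, it defines a $3$-tensor $f_\pi$ with entries
\begin{equation}\label{eq:fpi}
f_\pi\bigl((\alpha,i_A),(\beta,i_B),(\gamma,i_C)\bigr)=f_{\langle\alpha,\beta,\gamma\rangle}(i)\,,
\end{equation}
where $i_S$ is the restriction of $i\in[m]^d$ to $S$. Thus the blocks of $f_\pi$ are the summands whose trees display $\pi$, each with its modes grouped according to $\pi$. The \emph{tree rank} of $f$ is
\[
\Rt(f)=\min_{f=\sum_Tf_T}\ \max_\pi\ R(f_\pi)\,.
\]
For $d=3$ this is the tensor rank. For $d=4$ there are three summands, and two $3$-tensors for each.

\begin{theorem}[Main; Characterization of the multiplicative complexity of $d$-tensors]\label{thm:main}
Over every field, every $d$-tensor $f$ with $d\geq3$ satisfies
\[
\frac16\cdot\Rt(f)\ \leq\ L(f)\ \leq\ \frac{3^{d-1}-2^{d-1}-1}{2}\cdot\Rt(f)\,.
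\]
\end{theorem}

The constant on the right is $2$ for $d=3$ and $9$ for $d=4$. For fixed $d$, no lower bound on $L$ can improve on the left-hand side by more than a constant factor, on any tensor. Theorem~\ref{thm:bkw} becomes one of a family of consequences. Say that $\cP$ \emph{meets all cubic trees} if every cubic tree displays a member of $\cP$.

\begin{theorem}[Lower bounds from partition ranks]\label{thm:partition}
Let $d\geq3$, and let $\cP$ be a family of tripartitions of $[d]$ that meets all cubic trees. Over every field, every $d$-tensor $f$ satisfies
\[
R_\cP(f)\leq|\cP|\cdot\Rt(f)\leq6|\cP|\cdot L(f)\,.
\]
\end{theorem}

For example, in a cubic tree, an inner vertex farthest from the leaf $d$ is adjacent to two leaves other than $d$. Hence the tripartitions with singleton parts $\{j\}$ and $\{k\}$, where $j<k<d$, meet all cubic trees. We call their partition rank the \emph{rooted two-slice rank} $\Rr$, and obtain
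\begin{equation}\label{eq:rooted}
R_{d-2,1,1}(f)\leq\Rr(f)\leq3(d-1)(d-2)\cdot L(f)\,.
\end{equation}
This is Theorem~\ref{thm:bkw} with a smaller constant and, for $d\geq4$, fewer admissible partitions. For $d=4$ only three of the six partitions remain, and this lets us prove explicit lower bounds. Consider the \emph{batch evaluation} tensor
\[
\BAT_{n,K}=\sum_{s\in[K]}\ \sum_{a,b,c\in[n]}X_{s,a}Y_{s,b}Z_{s,c}W_{a,b,c}\,,
\]
which sums the values of one trilinear form at $K$ points. All logarithms have base two.

\begin{theorem}[Superlinear lower bounds for explicit tensors]\label{thm:explicit}
The following hold over every field.
\begin{enumerate}
\item For all $n\geq2$ and $K\geq1$,
\[
L(\BAT_{n,K})\geq\tfrac1{18}\,K\,n^{2/\sqrt3}\,2^{-4\sqrt{\log n}}\,.
\]
In particular, the $4$-tensor $\BAT_{n,n^2}$, with modes of size $m=n^3$, has complexity $\Omega(m^{1.051})$.
\item For every fixed $d\geq4$,
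\[
L(\HYP_n^{(d)})\geq n^{d-3/2+1/\sqrt3-o(1)}\,.
\]
In particular, $L(\HYP_n^{(d)})=\Omega(n^{d-1+0.077})$.
\end{enumerate}
\end{theorem}

Our proofs of Theorems~\ref{thm:main} and~\ref{thm:partition} are self-contained. The proof of Theorem~\ref{thm:explicit} uses two external results: OpenAI's Euclidean pricing theorem~\cite{OpenAI}, in the form stated by Raz~\cite{Raz}, and Behrend's progression-free sets~\cite{Behrend}.

\subsection*{Overview of Techniques}
As in~\cite{BKW}, we first treat homogeneous polynomials. Expanding a circuit without using commutativity or associativity distributes each coefficient of $f$ over the orderings and bracketings of its monomial. We call any such distribution a \emph{lift} $F$ of $f$. Cutting the bracketings at a product of factors of degrees $a$ and $b$ arranges the values of $F$ into a $3$-tensor $F_{a,b}$. The ranks of these tensors determine the homogeneous multiplicative complexity $H$ exactly. Precise definitions follow in Section~\ref{sect:tree}.

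\begin{lemma}[Main; Formula for homogeneous multiplicative complexity]\label{lem:formula}
Over every field, every homogeneous polynomial $f$ of degree $d\geq2$ satisfies
\[
H(f)=\min_F\sum_{a,b}R(F_{a,b})
\qquad\text{and}\qquad
\min_F\max_{a,b}R(F_{a,b})\leq L(f)\leq\binom d2\min_F\max_{a,b}R(F_{a,b})\,,
\]
where $F$ ranges over the lifts of $f$, and $a,b$ over the positive integers with $a+b\leq d$.
\end{lemma}

The lower bound of~\cite{BKW} accounts for the single summand $R(F_{1,1})$; see Remark~\ref{rem:strength}. For tensors, we forget the root of each bracketing, which leaves a cubic tree. Seen from a vertex of that tree, the root lay in one of three directions, and the other two directions were multiplied in one of two orders. This explains the factor $6$ in Theorem~\ref{thm:main}.

For Theorem~\ref{thm:explicit}, we place the modes $X,Y,Z$ at the corners of an equilateral triangle. We place the three indices of $W$ at distant points, each opposite the corner with which it is shared. In a rooted two-slice decomposition, every product groups $W$ with a single corner. Connecting all three distant points to one corner takes less total length than connecting each to its own corner, and the pricing theorem converts this difference into a lower bound on the number of products. Finally, a Fourier transform and a progression-free set extract a large batch evaluation tensor from the hyperclique polynomial.

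Section~\ref{sect:tree} proves Lemma~\ref{lem:formula} and Theorems~\ref{thm:main} and~\ref{thm:partition}. Section~\ref{sect:explicit} proves Theorem~\ref{thm:explicit}.

\subsection*{Related Work}
The closest precursor of Lemma~\ref{lem:formula} is due to Fijalkow, Lagarde, Ohlmann, and Serre~\cite{FLOS}. Extending work of Nisan~\cite{Nisan}, they show that the number of addition gates needed for a non-associative polynomial is the rank of a Hankel matrix indexed by terms and contexts. We use their framework, and replace the matrix by $3$-tensors in order to count multiplications. Sorting a computation by the types of its parse trees appears in Arvind and Raja~\cite{AR}. Computations with a single tree are studied by Lagarde, Malod, and Perifel~\cite{LMP} and, as contractions of tensor networks, by Austrin, Kaski, and Kubjas~\cite{AKK}. Cutting each parse tree at a selected vertex, as in Theorem~\ref{thm:partition}, goes back to depth reduction~\cite{Hyafil,VSBR}, and moving the root is the idea behind the theorem of Baur and Strassen~\cite{BS}. Brand et al.~\cite{BCK} study which other parts of the bilinear theory survive for $d\geq4$.

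In November 2026, Anthropic and OpenAI announced superpolynomial lower bounds for general arithmetic circuits, for polynomials of growing degree. We know these works through the account of Raz~\cite{Raz}, who uses OpenAI's pricing theorem to prove exponential lower bounds for non-commutative circuits. From that account we take two ideas, besides the theorem itself. One is to place the two ends of each shared index on opposite sides of a center. The other, which Raz credits to~\cite{OpenAI}, is to bound the price of a low-rank summand by rerouting its indices. What Section~\ref{sect:explicit} adds is the use of rooted tripartitions, a placement adapted to them, and the reduction to hypercliques. We are not aware of an earlier superlinear lower bound on general circuits for an explicit quartic, or for $\HYP^{(d)}_n$ with $d$ fixed. The reduction uses progression-free sets in the manner of Coppersmith and Winograd~\cite{CW}.

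\section{Tree Rank and Multiplicative Complexity}\label{sect:tree}

After some preliminaries, we pass from multiplication sequences to lifts and back, which proves Lemma~\ref{lem:formula}. We then specialize to tensors. The field $\F$ is arbitrary throughout.

\subsection*{Preliminaries---multiplication sequences, terms, and lifts}

\subsubsection*{Complexity.}
We use the model of~\cite{BKW}. A \emph{multiplication sequence} of length $\ell$ in $\F[X_1,\ldots,X_q]$ consists of products $f_j=g_jh_j$ for $j\in[\ell]$, where $g_j$ and $h_j$ are linear combinations of $1$, the variables, and $f_1,\ldots,f_{j-1}$. It \emph{computes} all linear combinations of $1$, the variables, and $f_1,\ldots,f_\ell$. It is \emph{homogeneous} if every $f_j$ is homogeneous. The least length of a sequence computing $f$ is $L(f)$, and the least length of a homogeneous one is $H(f)$. Clearly $L(f)\leq H(f)$. Neither extending the field nor substituting affine forms for the variables can increase $L$.

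\subsubsection*{Rank.}
The rank $R(G)$ of a $3$-tensor $G$ is the least $r$ for which its entries can be written as $G(u,v,w)=\sum_{j\in[r]}\lambda_j(u)\mu_j(v)\nu_j(w)$. A \emph{fiber} of $G$ is a vector obtained by fixing two of the three arguments. The fibers in any one direction span a space of dimension at most $R(G)$. Applying projections onto these spaces leaves $G$ unchanged, so in a shortest decomposition we may assume that each $\lambda_j$, $\mu_j$, and $\nu_j$ is a linear combination of fibers in its direction. None of our arguments requires the modes of a tensor to have equal size.

\subsubsection*{Terms and Lifts.}
A \emph{term} is a variable or an ordered pair $s\cdot t$ of terms. Equivalently, it is an ordered rooted binary tree with variables at its leaves. Its \emph{degree} is its number of leaves, and $X^t$ denotes the product of the variables at the leaves of $t$. A \emph{context} $c$ is defined like a term, except that exactly one leaf is a \emph{hole} $\square$, which contributes neither to the degree nor to $X^c$. Filling the hole with $t$ gives the term $c[t]$. We write $\cT_k$ and $\cC_k$ for the finite sets of terms and contexts of degree $k$; thus $\cC_0=\{\square\}$.

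A \emph{lift} of a homogeneous polynomial $f$ of degree $d$ is a function $F\colon\cT_d\to\F$ with $f=\sum_tF(t)X^t$. For $a,b\geq1$ with $a+b\leq d$, we define the $3$-tensor
\[
F_{a,b}(s,t,c)=F(c[s\cdot t])\qquad(s\in\cT_a,\ t\in\cT_b,\ c\in\cC_{d-a-b})\,.
\]

\subsection*{From Multiplication Sequences to Lifts and Back}

\begin{lemma}[Lift of a multiplication sequence]\label{lem:lift}
Let a multiplication sequence of length $\ell$ compute a homogeneous polynomial $f$ of degree $d\geq2$. Then there are a lift $F$ of $f$, functions $\lambda_j,\mu_j$ on terms, and functions $\nu_j$ on contexts such that
\begin{equation}\label{eq:lift}
F(c[s\cdot t])=\sum_{j=1}^\ell\lambda_j(s)\mu_j(t)\nu_j(c)
\end{equation}
whenever $c[s\cdot t]$ has degree $d$. If the sequence is homogeneous, then each $\lambda_j$ and each $\mu_j$ can be chosen to vanish outside a single degree.
\end{lemma}

\begin{proof}
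Subtracting the constant terms from $g_j$ and $h_j$ changes $f_j$ by a linear combination of $1,g_j,h_j$, so it does not change what any prefix of the sequence computes. We may therefore assume that all $g_j,h_j,f_j$ vanish at the origin. Since $f$ does too, the constant $1$ does not occur in the linear combinations that express $g_j$, $h_j$, and $f$.

Let $V$ be a vector space with basis $x_1,\ldots,x_q,y_1,\ldots,y_\ell$. Let $\sigma_j$ be the linear form on $V$ whose values at $x_i$ and $y_k$ are the coefficients of $X_i$ and $f_k$ in the expression for $g_j$. In particular, $\sigma_j(y_k)=0$ for $k\geq j$. Define $\tau_j$ from $h_j$, and $\phi$ from $f$, in the same way. Give $V$ the bilinear product
\[
u*v=\sum_{j=1}^\ell\sigma_j(u)\tau_j(v)\,y_j\,,
\]
and evaluate terms in $V$ by $e(X_i)=x_i$ and $e(s\cdot t)=e(s)*e(t)$.

The formal power series $E=\sum_te(t)X^t$, summed over all terms, satisfies $E=\sum_ix_iX_i+E*E$. So its $x_i$-coordinate is $X_i$, and its $y_j$-coordinate is $\sigma_j(E)\tau_j(E)$. By induction on $j$, the latter equals $g_jh_j=f_j$. Hence $\phi(E)=f$, and comparing the parts of degree $d$ shows that $F(t)=\phi(e(t))$ defines a lift of $f$.

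By bilinearity, every context $c$ has a linear map $M_c\colon V\to V$ with $e(c[t])=M_c\,e(t)$ for all terms $t$. Thus~\eqref{eq:lift} holds with
\[
\lambda_j(s)=\sigma_j(e(s))\,,\qquad\mu_j(t)=\tau_j(e(t))\,,\qquad\nu_j(c)=\phi(M_c\,y_j)\,.
\]

Suppose that the sequence is homogeneous. Before the construction, discard the products that have a constant factor, as they are redundant. The remaining $g_j,h_j$ divide nonzero homogeneous polynomials, so they are homogeneous, and they have positive degree. Express each of them using only variables and products of its own degree. Set $\deg x_i=1$ and $\deg y_j=\deg f_j$. By induction on $t$, the vector $e(t)$ involves only basis vectors of degree $\deg t$. Hence $\lambda_j$ vanishes outside degree $\deg g_j$, and $\mu_j$ outside degree $\deg h_j$.
\end{proof}

In the other direction, the point is that rank decompositions of the different $F_{a,b}$ can be chosen independently of each other and still fit into one computation.

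\begin{lemma}[Multiplication sequence of a lift]\label{lem:synthesis}
Every lift $F$ of a homogeneous polynomial $f$ of degree $d\geq2$ satisfies $H(f)\leq\sum_{a,b}R(F_{a,b})$.
\end{lemma}

\begin{proof}
For $k\in[d]$, let $U_k$ be the span of the polynomials
\[
u_c=\sum_{t\in\cT_k}F(c[t])X^t\qquad(c\in\cC_{d-k})\,.
\]
Then $U_1$ consists of linear forms, and $f=u_\square\in U_d$. It suffices to show for $k\geq2$ that a sequence computing $U_1,\ldots,U_{k-1}$ can be extended by $\sum_{a+b=k}R(F_{a,b})$ homogeneous products so as to compute $U_k$.

Fix $a+b=k$, and take a shortest decomposition $F_{a,b}(s,t,c)=\sum_j\lambda_j(s)\mu_j(t)\nu_j(c)$ in which every $\lambda_j$ and $\mu_j$ is a linear combination of fibers. A fiber in the first direction has the form $s\mapsto F(c'[s])$ with $c'=c[\square\cdot t]\in\cC_{d-a}$. Hence $g_j=\sum_s\lambda_j(s)X^s$ lies in $U_a$. Likewise, $h_j=\sum_t\mu_j(t)X^t$ lies in $U_b$. Append the products $g_jh_j$ to the sequence. For every $c\in\cC_{d-k}$, it now computes
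\[
\sum_j\nu_j(c)\,g_jh_j=\sum_{s\in\cT_a}\sum_{t\in\cT_b}F(c[s\cdot t])X^sX^t\,.
\]
Every term of degree $k$ is uniquely of the form $s\cdot t$, so these polynomials sum to $u_c$ as $(a,b)$ ranges over the pairs with $a+b=k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:formula}]
Apply Lemma~\ref{lem:lift} to a shortest homogeneous sequence. Each summand in~\eqref{eq:lift} contributes to at most one $F_{a,b}$, so $\sum_{a,b}R(F_{a,b})\leq H(f)$. Applied to a shortest unrestricted sequence, the same lemma gives a lift with $R(F_{a,b})\leq L(f)$ for all $a,b$. The reverse inequalities follow from Lemma~\ref{lem:synthesis}, since $L(f)\leq H(f)$ and there are $\binom d2$ pairs $(a,b)$.
\end{proof}

\begin{remark}\label{rem:strength}
The two-slice strength $S_{d-2,1,1}(f)$ of~\cite{BKW} is the least number of products of two linear forms and a form of degree $d-2$ that sum to $f$. Every term of degree $d\geq3$ has a leftmost subterm of degree two. Whether this is the displayed subterm of $c[X_i\cdot X_j]$ depends only on $c$. Summing $F_{1,1}(X_i,X_j,c)X_iX_jX^c$ over $i$, $j$, and these contexts $c$ therefore gives $f$, so $S_{d-2,1,1}(f)\leq R(F_{1,1})$ for every lift. Hence the inequality $S_{d-2,1,1}\leq H$ of~\cite{BKW} improves to $S_{d-2,1,1}\leq L$.
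\end{remark}

\subsection*{From Lifts to Tree Expansions and Back}

Now let $f$ be a $d$-tensor with $d\geq3$. Call a term \emph{full} if it has exactly one leaf from each mode. A full term $t$ determines a cubic tree $T(t)$: replace each variable by its mode, forget the order of the children, and replace the root and its two edges by a single edge. Conversely, fix $T$ and $i\in[m]^d$, and label each leaf $j$ by $X^{(j)}_{i_j}$. The full terms with these variables and with $T(t)=T$ are obtained, each exactly once, by subdividing an edge of $T$ with a root and then ordering the two children of every inner vertex. We call them the \emph{terms of} $(T,i)$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Take $F$ from Lemma~\ref{lem:lift} with $\ell=L(f)$. Let $f_T(i)$ be the sum of $F$ over the terms of $(T,i)$. Only full terms contribute to the coefficient $f(i)$, so $f=\sum_Tf_T$ is a tree expansion.

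Fix $\pi=\{A,B,C\}$ and an entry of $f_\pi$, indexed by $\mathbf a=(\alpha,i_A)$, $\mathbf b=(\beta,i_B)$, and $\mathbf c=(\gamma,i_C)$. We regard these as branches with variables at their leaves. Let $\cT(\mathbf a)$ be the set of terms obtained by ordering the children in $\mathbf a$. Let $\cC(\mathbf c)$ be the set of contexts obtained by attaching a new leaf $\square$ to the root of $\mathbf c$, subdividing one edge with a new root, and ordering the children. Use the same notation for all three indices, and put
\[
\bar\lambda_j(\mathbf a)=\sum_{s\in\cT(\mathbf a)}\lambda_j(s)\,,\qquad
\bar\mu_j(\mathbf a)=\sum_{s\in\cT(\mathbf a)}\mu_j(s)\,,\qquad
\bar\nu_j(\mathbf c)=\sum_{c\in\cC(\mathbf c)}\nu_j(c)\,.
\]

Every edge of $T=\langle\alpha,\beta,\gamma\rangle$ belongs to exactly one of the three branches, if we count with each branch the edge that joins it to the central vertex. The terms of $(T,i)$ whose root subdivides an edge of $\gamma$ are exactly the terms $c[s\cdot t]$ and $c[t\cdot s]$ with $s\in\cT(\mathbf a)$, $t\in\cT(\mathbf b)$, and $c\in\cC(\mathbf c)$, and these are pairwise distinct. By~\eqref{eq:lift}, they contribute
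\[
\sum_{j=1}^\ell\bigl(\bar\lambda_j(\mathbf a)\bar\mu_j(\mathbf b)+\bar\mu_j(\mathbf a)\bar\lambda_j(\mathbf b)\bigr)\,\bar\nu_j(\mathbf c)
\]
to $f_\pi(\mathbf a,\mathbf b,\mathbf c)$. As a function of $(\mathbf a,\mathbf b,\mathbf c)$, this is a tensor of rank at most $2\ell$. The same holds for the roots in $\alpha$ and for the roots in $\beta$. Hence $R(f_\pi)\leq6\ell$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Fix a tree expansion with $R(f_\pi)\leq r$ for all $\pi$. The \emph{standard} term of $(T,i)$ is the one whose root subdivides the edge at the leaf $d$, and in which the smallest mode below each inner vertex lies below its left child. Let $F$ have the value $f_T(i)$ on the standard term of $(T,i)$, and let it vanish on all terms that are not standard. Then $F$ is a lift of $f$.

Order the parts of each tripartition $\pi$ as $(A,B,C)$ with $d\in C$ and $\min A<\min B$. The standard term of $(\langle\alpha,\beta,\gamma\rangle,i)$ has the form $c[s\cdot t]$, where $s$, $t$, and $c$ are injective functions of $(\alpha,i_A)$, $(\beta,i_B)$, and $(\gamma,i_C)$, respectively. Conversely, every way of writing a standard term as $c[s\cdot t]$ with $c\neq\square$ arises like this from exactly one inner vertex of its cubic tree. So for $a+b<d$, the tensor $F_{a,b}$ is a sum of copies of the $f_\pi$ with $|A|=a$ and $|B|=b$, each padded with zeros. There are $(3^{d-1}-2^d+1)/2$ tripartitions, and therefore
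\[
\sum_{a+b<d}R(F_{a,b})\leq\frac{3^{d-1}-2^d+1}{2}\cdot r\,.
\]

For $a+b=d$, only $F_{d-1,1}$ can be nonzero, and it is a matrix because $\cC_0=\{\square\}$. Each of its nonzero rows is supported on the variables of mode $d$, and is a fiber in the direction $\{d\}$ of some $f_\pi$ with $\{d\}\in\pi$. There are $2^{d-2}-1$ such tripartitions, so $R(F_{d-1,1})\leq(2^{d-2}-1)r$. Adding the two estimates and applying Lemma~\ref{lem:synthesis} gives $L(f)\leq(3^{d-1}-2^{d-1}-1)r/2$.
\end{proof}

\subsection*{Partition Ranks}

\begin{proof}[Proof of Theorem~\ref{thm:partition}]
Fix an optimal tree expansion and a linear order on $\cP$. Assign each cubic tree to the first member of $\cP$ that it displays. Let $g_\pi$ be the sum of the $f_T$ over the trees assigned to $\pi$, so that $f=\sum_{\pi\in\cP}g_\pi$.

Consider a tree $\langle\alpha,\beta,\gamma\rangle$ that displays $\pi=\{A,B,C\}$. The tripartition at an inner vertex of $\alpha$ is determined by $\alpha$ alone: it consists of the leaf sets below the two children and the complement of their union. The same is true for $\beta$ and $\gamma$. Call a branch \emph{good} if none of its inner vertices gives a member of $\cP$ that precedes $\pi$. The tree is assigned to $\pi$ if and only if all three branches are good. Thus
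\[
g_\pi(i)=\sum_{\alpha\text{ good}}\ \sum_{\beta\text{ good}}\ \sum_{\gamma\text{ good}}f_\pi\bigl((\alpha,i_A),(\beta,i_B),(\gamma,i_C)\bigr)\,.
\]
Inserting a rank decomposition of $f_\pi$ writes $g_\pi$ as a sum of $R(f_\pi)$ products of tensors on $A$, $B$, and $C$. Hence $R_\cP(f)\leq|\cP|\cdot\Rt(f)$, and Theorem~\ref{thm:main} gives the second inequality.
\end{proof}

\section{Superlinear Lower Bounds for Batch Evaluation and Hypercliques}\label{sect:explicit}

We prove Theorem~\ref{thm:explicit} in two steps. Lemma~\ref{lem:batch} bounds the rooted two-slice rank of batch evaluation, and Lemma~\ref{lem:reduction} reduces batch evaluation to the hyperclique polynomial.

\subsection*{Preliminaries---Euclidean prices}

A \emph{placed tensor} is a tensor of any order with each index assigned to a point of the plane, called its \emph{site}. Several indices may have the same site. A \emph{shared label} of size $q$ is a tensor $\sum_{a\in[q]}e_a\otimes\cdots\otimes e_a$, and a \emph{wire} is a shared label with two indices. For a finite set $S\subseteq\mathbb R^2$, let $\delta(S)$ be half the perimeter of its convex hull; for two points, this is their distance. By Cauchy's perimeter formula, $\delta$ is the normalized mean width used in~\cite{Raz}. We need only the planar case of the following result, which we do not reprove.

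\begin{theorem}[Euclidean pricing; OpenAI~\cite{OpenAI}, as stated in {\cite[Theorem~2]{Raz}}]\label{thm:pricing}
For every field, there is a function $\pr$ from placed tensors to $\mathbb R_{\geq0}\cup\{-\infty\}$ with the following properties.
\begin{enumerate}
\item[(P1)] If $G$ and $G'$ have disjoint sets of indices, then $\pr(G\otimes G')=\pr(G)+\pr(G')$.
\item[(P2)] Applying at each site a linear map to the tensor product of all factors at that site does not increase $\pr$.
\item[(P3)] A shared label of size $q$, with its indices at distinct sites forming a set $S$, has price $\delta(S)\log q$.
\item[(P4)] If $G_1,\ldots,G_k$ have the same format and placement, with set of sites $S$, then
\[
\pr(G_1+\cdots+G_k)\leq\max_j\pr(G_j)+\delta(S)\log k\,.
\]
\end{enumerate}
\end{theorem}

\subsection*{Rooted Two-Slice Rank of Batch Evaluation}

We take $W$ as the fourth mode. The three tripartitions that define $\Rr$ are then $XW|Y|Z$, $X|YW|Z$, and $X|Y|ZW$.

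\begin{lemma}[Lower bound for rooted two-slice rank]\label{lem:batch}
Over every field, for all $n\geq2$ and $K\geq1$,
\[
\Rr(\BAT_{n,K})\geq K\,n^{2/\sqrt3}\,2^{-4\sqrt{\log n}}\,.
\]
\end{lemma}

\begin{proof}
Let $r=\Rr(\BAT_{n,K})$. Grouping the products by tripartition gives $\BAT_{n,K}=G_1+G_2+G_3$, where $G_j$ is a sum of at most $r$ products in which $W$ shares a factor with the $j$th of the modes $X,Y,Z$.

Let $z_1,z_2,z_3\in\mathbb R^2$ be unit vectors with sum zero, and let $\Lambda\geq2$. Place the modes $X,Y,Z$ at $z_1,z_2,z_3$. Regard the mode $W$ as three separate indices $a,b,c$, and place them at $w_1,w_2,w_3$, where $w_j=-\Lambda z_j$. We use this placement for $\BAT_{n,K}$ and for each $G_j$. Put
\[
\delta_0=\delta(\{z_1,z_2,z_3\})=\tfrac{3\sqrt3}2\,.
\]
The sides of the triangle $w_1w_2w_3$ have midpoints $\Lambda z_j/2$, so this triangle contains every $z_j$. The set $S$ of all six sites therefore has $\delta(S)=\Lambda\delta_0$.

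The placed tensor $\BAT_{n,K}$ is the product of a shared label of size $K$ on $z_1,z_2,z_3$ and three wires of size $n$, one from each $z_j$ to $w_j$. By (P1) and (P3),
\begin{equation}\label{eq:price-bat}
\pr(\BAT_{n,K})=\delta_0\log K+3(\Lambda+1)\log n\,.
\end{equation}

Next we bound the price of $G_3$. For suitable linear forms, possibly zero,
\[
G_3=\sum_{k\in[r]}\lambda_k(X)\,\mu_k(Y)\sum_{a,b,c\in[n]}\nu_{k,a,b,c}(Z)\,W_{a,b,c}\,.
\]
Start from a shared label of size $r$ on $z_1,z_2,z_3$ and three wires of size $n$ from $z_3$ to $w_1,w_2,w_3$. Apply $e_k\mapsto\lambda_k$ at $z_1$, apply $e_k\mapsto\mu_k$ at $z_2$, and apply $e_k\otimes e_a\otimes e_b\otimes e_c\mapsto\nu_{k,a,b,c}$ at $z_3$. The result is $G_3$. The three wires have total length
\[
\Lambda+1+2\sqrt{\Lambda^2-\Lambda+1}\ \leq\ 3\Lambda+\frac1\Lambda\,,
\]
where the inequality holds because $(2\Lambda-1+1/\Lambda)^2-4(\Lambda^2-\Lambda+1)=(1-1/\Lambda)^2$. By (P1)--(P3), and by symmetry for $G_1$ and $G_2$,
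\begin{equation}\label{eq:price-summand}
\pr(G_j)\leq\delta_0\log r+\Bigl(3\Lambda+\frac1\Lambda\Bigr)\log n\qquad(j=1,2,3)\,.
\end{equation}

By (P4), the value~\eqref{eq:price-bat} exceeds the bound~\eqref{eq:price-summand} by at most $\Lambda\delta_0\log3$. Dividing by $\delta_0$ and rearranging, we get
\[
\log r\geq\log K+\frac2{\sqrt3}\log n-\frac{\log n}{\delta_0\Lambda}-\Lambda\log3\,.
\]
Take $\Lambda=2\sqrt{\log n}$. The claim follows since $1/(2\delta_0)+2\log3<4$.
\end{proof}

\subsection*{Batch Evaluation inside the Hyperclique Polynomial}

Call a subset $D$ of an abelian group \emph{progression-free} if $x+y=2h$ with $x,y,h\in D$ implies $x=y=h$.

\begin{lemma}[Reduction to hypercliques]\label{lem:reduction}
Let $\F$ be algebraically closed, let $p$ be an odd prime different from its characteristic, and let $D\subseteq\mathbb Z_p^3$ be nonempty and progression-free. For all $d\geq4$ and $n\geq p^2$,
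\[
L(\HYP^{(d)}_n)\geq L(\BAT_{p,K})\,,\qquad\text{where }K=n^{d-3}|D|\,.
\]
\end{lemma}

\begin{proof}
We transform one polynomial into the other by affine substitutions. Call the first four modes $X,Y,Z,W$, and set all variables of the other modes to $1$. Identify the variables of $W$ whose subscripts differ only in $i_5,\ldots,i_d$. The result is the modewise (Kronecker) product of four shared labels. The label $(i_4,\ldots,i_d)$ has size $N=n^{d-3}$ and is shared by $XYZ$. The labels $i_1,i_2,i_3$ have size $n$ and are shared by $YZW$, $ZXW$, and $XYW$. By setting variables to zero, reduce each of the last three to size $p^2$, and view it as a product of two labels of size $p$.

For a primitive $p$th root of unity $\zeta$, we have
\[
\sum_{u,v\in\mathbb Z_p}X_uY_vW_{u+v}
=\frac1p\sum_{k\in\mathbb Z_p}\Bigl(\sum_u\zeta^{ku}X_u\Bigr)\Bigl(\sum_v\zeta^{kv}Y_v\Bigr)\Bigl(\sum_w\zeta^{-kw}W_w\Bigr)\,.
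\]
So a change of basis in each mode turns each of the six labels of size $p$ into an addition table of $\mathbb Z_p$, with the sum held by $W$. The product of one table on $XYW$ and one on $ZXW$ is
\[
\sum_{a,v,y_1,z_1\in\mathbb Z_p}X_{a,v}\,Y_{y_1}Z_{z_1}W_{a+y_1,\,v+z_1}\,.
\]
Rename the subscripts of both $X$ and $W$ by the bijection $(u,u')\mapsto(u+u',u)$. With $x_1=a+v$, this gives
\[
\sum X_{x_1,a}\,Y_{y_1}Z_{z_1}W_{x_1+y_1+z_1,\,a+y_1}\,.
\]
Shifting the roles of $X,Y,Z$ cyclically, the other four tables give
\[
\sum X_{x_2}Y_{y_2,b}\,Z_{z_2}W_{x_2+y_2+z_2,\,b+z_2}
\qquad\text{and}\qquad
\sum X_{x_3}Y_{y_3}Z_{z_3,c}\,W_{x_3+y_3+z_3,\,c+x_3}\,.
\]
The product of these three tensors and the label of size $N$ is
\[
\sum_{s\in[N]}\ \sum_{x,y,z\in\mathbb Z_p^3}\ \sum_{a,b,c\in\mathbb Z_p}
X_{s,x,a}\,Y_{s,y,b}\,Z_{s,z,c}\,W_{x+y+z,\,a+y_1,\,b+z_2,\,c+x_3}\,.
\]

Now set to zero the variables of $W$ whose first subscript is nonzero. Also set to zero the variables of $X$ with $x\notin D$, those of $Y$ with $y\notin D$, and those of $Z$ with $z\notin\{-2h:h\in D\}$. In every surviving monomial we have $z=-2h$ and $x+y=2h$ with $x,y,h\in D$, so $x=y=h$. What remains is
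\[
\sum_{(s,h)\in[N]\times D}\ \sum_{a,b,c\in\mathbb Z_p}
X_{s,h,a}\,Y_{s,h,b}\,Z_{s,-2h,c}\,W_{0,\,a+h_1,\,b-2h_2,\,c+h_3}\,.
\]
Since $p$ is odd, different pairs $(s,h)$ use disjoint sets of variables in each of $X,Y,Z$. We may therefore shift the last subscripts of these variables by $h_1$, $-2h_2$, and $h_3$, separately for each $(s,h)$. This yields $\BAT_{p,N|D|}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
For $4$-tensors, \eqref{eq:rooted} reads $\Rr\leq18L$. Part~(1) thus follows from Lemma~\ref{lem:batch}, together with $(2+2/\sqrt3)/3>1.051$.

For part~(2), we may assume that $\F$ is algebraically closed. For large $n$, two applications of Bertrand's postulate give an odd prime $p\leq\sqrt n$ with $p=\Theta(\sqrt n)$ that differs from the characteristic. Behrend~\cite{Behrend} showed that $[M]$ has a progression-free subset of size $M^{1-o(1)}$. For $M=(p-1)/2$, such a set remains progression-free modulo $p$, and its third Cartesian power is a progression-free set $D\subseteq\mathbb Z_p^3$ of size $p^{3-o(1)}$. Lemma~\ref{lem:reduction} and part~(1) give
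\[
L(\HYP^{(d)}_n)\geq n^{d-3}\,p^{3+2/\sqrt3-o(1)}=n^{d-3/2+1/\sqrt3-o(1)}\,.
\]
Finally, $1/\sqrt3-1/2>0.077$.
\end{proof}

\begin{remark}
The estimate~\eqref{eq:price-summand} needs $X$, $Y$, and $Z$ to lie in different parts. It does not cover the other three tripartitions allowed by $R_{2,1,1}$, which is why we use~\eqref{eq:rooted} in place of Theorem~\ref{thm:bkw}. We do not know whether $R_{2,1,1}(\HYP_n^{(4)})$ is superlinear in $n^3$. Nor do we know, for $d\geq4$, whether the largest of the partition ranks in Theorem~\ref{thm:partition} is always within a constant factor of the tree rank.
\end{remark}

\end{document}
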